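# A Square-Root Law for Reference Panels in Heritability Estimation from GWAS Summary Statistics

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine when heritability can be estimated from the summary statistics of a genome-wide association study (GWAS) and an external reference panel if the heritability model is unknown. Unknown means that the locations of the causal single-nucleotide polymorphisms (SNPs), and the variances of their effects, may depend on linkage disequilibrium (LD) in any way. Let $p$ be the number of SNPs, $C$ the range of LD, and $N\to\infty$ the panel size, and let the GWAS sample size $n$ be proportional to $p$. Under spectral and moment bounds, a uniformly consistent estimator exists if and only if $C/N^2\le p^{o(1)}$. In particular, when the range of LD is unrestricted, the critical panel size is $p^{1/2+o(1)}$. Sufficiency is shown with a reweighted LD score regression. If the matrix of squared correlations is well conditioned, this estimator is $\sqrt n$-consistent once $N\gg\sqrt C\log p$, and the limiting minimax error is $\exp\{-\Theta(1/\alpha)\}$ when $C/N^2=p^{\alpha}$. The same law governs the genetic covariance.

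**Key words and phrases:** Dyson–Schwinger equation, genetic covariance, heritability, minimax risk, model misspecification, moment matching, reference panel

## 1. Introduction

LD score regression (LDSC; Bulik-Sullivan et al. (2015)) estimates heritability from the $z$-scores of a GWAS and a reference panel of genotypes. Its working model gives every standardized SNP the same effect variance. In real traits, these variances depend on allele frequency and on LD. Different models for the dependence give substantially different estimates, and the choice among them has long been disputed (Speed et al. (2012, 2017); Gazal et al. (2017); Speed and Balding (2019)).

Jiang et al. (2023) proved that the LDSC remains consistent and asymptotically normal when only a fraction of the SNPs are causal. They assume that the causal SNPs are placed at random, that the LD scores are known, and that the range $C$ of LD is bounded. Their closing discussion raises three questions: what happens with unequal effect variances, with a finite panel, and when $C$ grows?

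Later work answers parts of these questions. Xue and Zhao (2023) allow fixed effects and a finite panel, but require bounded LD blocks and near orthogonality between the LD scores and the misspecification. Azriel, Davenport and Schwartzman (2025) allow general weak dependence, with identically distributed effects. Gal, Sankararaman and Rosset (2026) compute the bias of moment estimators under a wrong heritability model. Hou et al. (2019) avoid such a model by inverting the LD matrix, which they compute from biobank-scale genotypes. For arbitrary fixed effects and an unknown design covariance, a sample of size $p^{1-o(1)}$ is necessary even with individual-level data (Verzelen and Gassiat (2018); Kong and Valiant (2018)). Public panels have hundreds or thousands of subjects, so these results leave open whether their users can do without a heritability model.

In this paper, we treat the three questions together and for all estimators. We keep the independence of the effects and discard the model for their variances. Consistent estimation is then possible exactly when $N$ is at least about $\sqrt C$. The harder half is necessity. A sample of size $\sqrt C$ is what one needs to estimate a single LD score, but heritability is a genome-wide sum, and one might hope to average the errors away. We prove that no procedure can do so below the threshold.

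### 1.1 LDSC estimation under an arbitrary heritability model

The phenotypes follow
$$\phi=X\beta+\epsilon. \tag{1.1}$$
The $n$ rows of $X$ are independent copies of a centered genotype vector $x\in\mathbb R^p$ with covariance matrix $R=(r_{jl})$. The effects $\beta_j$ are independent, with mean zero and unknown variances $\theta_j\ge0$. Put $d=(r_{jj})_{j\le p}$, which is the vector of ones for standardized genotypes. The phenotypic variance is one, and the heritability is
$$h^2=d'\theta .$$
We observe $z=X'\phi/\sqrt n$ and a panel of $N$ further independent copies of $x$.

Let $L=(r_{jl}^2)$. For standardized genotypes, its row sums are the LD scores $\ell_j$. To first order,
$$\mathrm E(z_j^2)=d_j+n(L\theta)_j .$$
Hence, if $w$ solves
$$Lw=d, \tag{1.2}$$
then $n^{-1}\sum_jw_j(z_j^2-d_j)$ targets $w'L\theta=h^2$, whatever $\theta$ may be. Equation (1.2) is the one behind the LDAK weights of Speed et al. (2012), who use them to specify a variance model. Here they serve only as regression weights. The difficulty is that $L$ must be learned from the panel.

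### 1.2 Two illustrations

*Misspecification.* Suppose that half of the SNPs are in LD with no other SNP, and the rest form perfectly correlated pairs. The LDSC with fixed intercept targets $p\,\ell'L\theta/\ell'\ell$. This equals $0.4h^2$ if all causal SNPs are of the first kind, and $1.6h^2$ if all are of the second. The weights $1$ and $1/2$ solve (1.2) and are correct in both cases.

*The square root.* If $x$ and $\tilde x$ are the genotypes of two subjects, then $L$ is the covariance matrix of the vector $(x_j\tilde x_j)_{j\le p}$. A panel supplies $N$ observations for $R$, but about $N^2/2$ dependent observations for $L$. This suggests comparing $C$ with $N^2$.

## 2. Asymptotic theory

We write $|\cdot|$ for the Euclidean or Frobenius norm, $|\cdot|_\infty$ for the maximum norm, and $\|\cdot\|$ for the spectral norm. A constant $K\ge3$ is fixed throughout. Unless stated otherwise, $c$ denotes a positive constant that depends only on $K$ and may change between occurrences. All proofs are in the Supplementary Material.

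### 2.1 Definitions and key lemmas

**Definition 2.1.** For $1\le C\le p$, let $\mathcal M$ be the set of models (1.1) that satisfy (A1) and (A2) below. Let $\mathcal M^\circ$ be the subset that also satisfies (A3).

- (A1) $r_{jl}=0$ if $|j-l|>C$; $\|R\|\le K$; and $\operatorname{var}(x'Ax)\le K^2|A|^2$ for every $p\times p$ matrix $A$.
- (A2) $X$, $\beta$, $\epsilon$ and the panel are independent. The $\beta_j$ are independent and centered, with $\mathrm E\beta_j^4\le K^2/p^2$ and $h^2\le1$. The $\epsilon_i$ are i.i.d. and centered, with variance $1-h^2$ and $\mathrm E\epsilon_i^4\le K^2$.
- (A3) The smallest eigenvalue of $L$ is at least $1/K$.

The minimax risks are
$$\mathcal R=\inf_{\hat h^2}\sup_{\mathcal M}\mathrm E|\hat h^2-h^2|,\qquad \mathcal R^\circ=\inf_{\hat h^2}\sup_{\mathcal M^\circ}\mathrm E|\hat h^2-h^2|,$$
where the infima are over all functions of $z$ and the panel.

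The choice $C=p$ leaves the range of LD unrestricted. For a suitable $K$, (A1) holds for Gaussian genotypes with banded $R$ of bounded norm. It also holds for $C$-dependent allele counts with bounded $C$ and minor allele frequencies bounded below. Condition (A2) permits any causal set containing a fixed fraction of the SNPs, and any bounded enrichment. The class $\mathcal M$ permits perfect LD.

**Definition 2.2.** Fix $k\ge1$ with $s=\lfloor N/(k+2)\rfloor\ge2$, and take $k+2$ disjoint subpanels of size $s$. From two of them, compute the sample means $\hat d$ and $\tilde d$ of $(x_j^2)_{j\le p}$. From each of the others, compute a matrix with entries
$$\hat L_{jl}=\frac{1\{|j-l|\le C\}}{s(s-1)}\sum_{a\ne b}x_{aj}x_{al}x_{bj}x_{bl},$$
where $a,b$ run over its subjects. Call these matrices $\hat L_1,\dots,\hat L_k$. With $\eta=K^{-2}$, set
$$e_0=\hat d,\qquad e_i=e_{i-1}-\eta\hat L_ie_{i-1},\qquad \hat w=\eta\sum_{i=0}^{k-1}e_i,$$
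$$\hat h_k^2=\frac1n\sum_{j=1}^p\hat w_j(z_j^2-\tilde d_j). \tag{2.1}$$

This is Richardson's iteration for (1.2), with a fresh subpanel at each step. Replacing an inverse by a polynomial whose terms are estimated without bias is an idea of Kong and Valiant (2018), who apply it to $R$.

The first two lemmas control the two sources of noise in (2.1).

**Lemma 1.** *In $\mathcal M$, if $n\le2p$, then for every fixed $w\in\mathbb R^p$,*
$$\mathrm E\Big|\frac1n\sum_jw_j(z_j^2-d_j)-w'L\theta\Big|\le c|w|\sqrt p\,n^{-3/2}.$$

**Lemma 2.** *Let $\delta^2=1/s+C/s^2$. In $\mathcal M$, we have $\mathrm E\hat L=L$ and, for all fixed vectors $a,b$,*
$$\operatorname{var}(a'\hat Lb)\le c\delta^2|a|_\infty^2|b|^2,\qquad \mathrm E|(\hat L-L)b|^2\le c\delta^2|b|^2 .$$

The lower bound uses LD matrices with hidden groups.

**Definition 2.3.** Let $u\in[1/8,1/2]^B$, and let $q$ be an integer such that every $q/(1+u_b)$ is an integer. Let $P_b$ be independent, uniformly distributed orthogonal projections of $\mathbb R^q$ of rank $q/(1+u_b)$. Define $R(u)$ by applying a uniformly random permutation of the coordinates to
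$$\operatorname{diag}\{(1+u_1)P_1,\dots,(1+u_B)P_B,\ I_{2q}\}.$$
Let $\mathsf P_u$ be the joint law of $M$ vectors that, given $R(u)$, are independent $N(0,R(u))$.

Let $\mathcal F_k$ consist of the functions $\log u$ and $u^j$, $-k\le j\le k$. A piecewise continuously differentiable path $u(t)\in[1/8,1/2]^B$, $0\le t\le1$, is *$k$-balanced* if $\sum_bf(u_b(t))$ is constant for every $f\in\mathcal F_k$.

**Lemma 3.** *For a $k$-balanced path, all $M\ge1$, and all $q$ admissible for both endpoints,*
$$\mathrm{TV}(\mathsf P_{u(0)},\mathsf P_{u(1)})\le c\,q\,(M/\sqrt q)^k,$$
*where $c$ depends only on $k$ and the path.*

**Lemma 4.** *For every $k\ge1$, there are $B\ge2$ and a $k$-balanced path with rational endpoints such that*
$$\Big|\frac1B\sum_{b=1}^B\Big\{\frac1{1+u_b(0)}-\frac1{1+u_b(1)}\Big\}\Big|\ge e^{-c_1k},$$
*where $c_1$ is an absolute constant.*

Lemma 3 is the main technical result. Moment matching is a standard route to lower bounds (Lepski, Nemirovski and Spokoiny (1999); Wu and Yang (2019)), and it is usually carried out by expanding both mixtures around a simple reference law. Here, the presence of LD is easily detected when $M$ is large, so both mixtures are far from the law of independent SNPs. We instead differentiate along the path. Repeated integration by parts turns the derivative into an operator that inserts a bounded number of SNPs into the data, and the $2q$ independent SNPs conceal the insertions.

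### 2.2 Heritability

We start with a finite-sample bound for (2.1).

**Theorem 1.** *Let $n\le2p$. In $\mathcal M$,*
$$\mathrm E|\hat h_k^2-h^2|\le c\,b_k+\Big\{ck^2\Big(1+\frac C{N^2}\Big)\Big\}^{k/2}\frac p{n^{3/2}}, \tag{2.2}$$
*with $b_k=k^{-1/2}$. In $\mathcal M^\circ$, (2.2) holds with $b_k=e^{-k/K^3}$.*

A logarithmic factor above $\sqrt C$, the panel has no first-order effect. Let $\tilde h^2=n^{-1}\sum_jw_j(z_j^2-d_j)$, with $w=L^{-1}d$, be the version of (2.1) that uses the true LD.

**Theorem 2.** *Suppose that $n/p\to\tau\in(0,1]$ and $N/(\sqrt C\log p)\to\infty$. Let $k=\lceil2K^3\log p\rceil$. Then, uniformly over $\mathcal M^\circ$,*
$$\mathrm E|\hat h_k^2-h^2|=O(n^{-1/2}),\qquad \mathrm E|\hat h_k^2-\tilde h^2|=o(n^{-1/2}).$$

The converse applies to every estimator.

**Theorem 3.** *There is an absolute constant $c_0$ such that the following hold for $n\le2p$, $p\to\infty$ and fixed $\alpha\in(0,1]$.*

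*(i) If $C\ge p^\alpha N^2$, then $\liminf\mathcal R^\circ\ge e^{-c_0/\alpha}$. This holds even for Gaussian genotypes, effects and errors, with $\max_j|r_{jj}-1|\to0$ and all row sums of $L$ at most $3/2+o(1)$.*

*(ii) If $C^2\ge p^{1+\alpha}N^2$, the same bound holds when every $r_{jj}$ is known to equal one.*

For $C=p$, the conditions in (i) and (ii) coincide. Combining Theorems 1 and 3 gives the square-root law.

**Corollary 1.** *Suppose that $n/p\to\tau\in(0,1]$ and $N\to\infty$. Put*
$$\alpha_p=\frac{\log(1+C/N^2)}{\log p}.$$

*(i) The statements $\mathcal R\to0$, $\mathcal R^\circ\to0$ and $\alpha_p\to0$ are equivalent.*

*(ii) If $\alpha_p\to\alpha>0$, then*
$$e^{-2c_0/\alpha}\le\liminf\mathcal R^\circ\le\limsup\mathcal R^\circ\le c\,e^{-1/(K^3\alpha)} .$$

*(iii) If $C=p$, then (i) and (ii) also hold for exactly standardized genotypes. Uniformly consistent estimation is then possible if and only if $N\ge p^{1/2-o(1)}$.*

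The threshold is caused entirely by not knowing the heritability model. Indeed, suppose that the genotypes are standardized and all $\theta_j$ are equal, and compute $\hat L$ from the whole panel. By Lemmas 1 and 2, the ratio $p\sum_j(z_j^2-1)/(n\,1'\hat L1)$ is consistent for every $C$ as soon as $N\to\infty$. This ratio is a form of the estimator of Schwartzman et al. (2019).

### 2.3 Genetic covariance

Consider two studies of sizes $n_1,n_2\le2p$ that share $n_{\rm o}$ subjects, and put $n=n_1\wedge n_2$. The traits have effects $\beta$ and $\gamma$, and each satisfies (A2). The pairs $(\beta_j,\gamma_j)$ are independent across SNPs, and the errors are independent across subjects. Genotypes, effects and errors are mutually independent.

Now let $\theta_j=\operatorname{cov}(\beta_j,\gamma_j)$, which may vary in size and sign. The genetic covariance is $\rho_{\rm g}=d'\theta$. Let $\rho$ be the phenotypic covariance of a shared subject. We assume that the intercept $\iota=\rho n_{\rm o}/\sqrt{n_1n_2}$ is known, as it is when $n_{\rm o}=0$. With the weights of Definition 2.2, put
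$$\hat\rho_{{\rm g},k}=\frac1{\sqrt{n_1n_2}}\sum_j\hat w_j(z_{1j}z_{2j}-\iota\tilde d_j).$$

**Theorem 4.** *Theorems 1 and 2 hold for $\hat\rho_{{\rm g},k}$ as an estimator of $\rho_{\rm g}$. If $n_{\rm o}=0$, then Theorem 3 and Corollary 1 hold for the minimax risks of estimating $\rho_{\rm g}$.*

## 3. Discussion

The three questions of Jiang et al. (2023) have a common answer. Unequal variances need not be modeled, the panel may be far smaller than the GWAS, and $C$ may grow as fast as $N^2p^{o(1)}$. If $C$ grows faster, every summary-statistic method must rely on a further assumption, such as a heritability model or more structure in the LD.

The results have limitations. The spectral norm of $R$ and the enrichment are bounded by a constant, and we have not optimized the dependence on it. The panel comes from the GWAS population, and there is no confounding. The upper bounds cover discrete genotypes, but the least favorable models are Gaussian. When $\alpha_p\to0$ and the condition of Theorem 2 fails, we prove consistency but do not identify the optimal rate. We report no numerical study, and we leave standard errors for (2.1) to future work.

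## Supplementary Material

### S1. Proofs of the upper bounds

Condition (A1) gives $\mathrm E(a'x)^4\le2K^2|a|^4$ and $|d|\le K\sqrt p$. The matrix $L$ is positive semidefinite by Schur's product theorem, and its row sums are $(R^2)_{jj}\le K^2$. Hence $T=I-\eta L$ satisfies $0\preceq T\preceq I$ and $|Ta|_\infty\le2|a|_\infty$. Condition (A2) gives $|\theta|_\infty\le K/p$.

**Proof of Lemma 1.** We prove the two-trait version,
$$\mathrm E\Big|\frac1{\sqrt{n_1n_2}}\sum_jw_j(z_{1j}z_{2j}-\iota d_j)-w'L\theta\Big|\le c|w|\sqrt p\,n^{-3/2}. \tag{S.1}$$
Lemma 1 is the case of two identical studies, for which $\iota=1$.

With $D=\operatorname{diag}(w)$,
$$\frac1{\sqrt{n_1n_2}}\sum_jw_jz_{1j}z_{2j}=\frac1{n_1n_2}\sum_{a,b}\phi_{1a}\phi_{2b}\,x_a'Dx_b,$$
where $a$ and $b$ run over the subjects of the two studies. Put $\Lambda=1+|\beta|^2+|\gamma|^2$, so that $\mathrm E\Lambda^2\le c$. Given the effects, the phenotypes have fourth moments at most $c\Lambda^2$. Therefore $g_a=\phi_{1a}x_a-R\beta$ and $\tilde g_b=\phi_{2b}x_b-R\gamma$ are conditionally centered, with covariance matrices at most $c\Lambda I$.

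A term with $a\ne b$ equals
$$\beta'RDR\gamma+g_a'DR\gamma+\tilde g_b'DR\beta+g_a'D\tilde g_b .$$
We bound the contributions in $L^1$.

- The first summand has mean $w'L\theta$ and variance at most $c|RDR|^2/p^2\le c|w|^2/p^2$. Its total coefficient differs from one by at most $1/n$, and $|w'L\theta|\le c|w|/\sqrt p$.
- The second summands contribute conditional variance at most $c\Lambda|DR\gamma|^2/n$. Since $\mathrm E|DR\gamma|^2\le c|w|^2/p$, the Cauchy–Schwarz inequality gives the bound $c|w|/\sqrt{np}$. The third summands are treated in the same way.
- The fourth summands have conditional second moments at most $c\Lambda^2|w|^2$, and are conditionally uncorrelated for distinct unordered pairs. They contribute at most $c|w|/n$.

In the $n_{\rm o}$ terms with $a=b$, replacing $x_a'Dx_a$ by its mean $w'd$ costs at most $c|w|/n$, by (A1). Since $\operatorname{var}(\beta'R\gamma)\le c/p$,
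$$\frac{|w'd|}{n_1n_2}\,\mathrm E\Big|\sum_{a\text{ shared}}\phi_{1a}\phi_{2a}-n_{\rm o}\rho\Big|\le\frac{c\sqrt p\,|w|}{n_1n_2}\Big(\sqrt{n_{\rm o}}+\frac{n_{\rm o}}{\sqrt p}\Big).$$
As $n_{\rm o}\le n\le2p$, each of these bounds is at most $c|w|\sqrt p\,n^{-3/2}$. ∎

**Proof of Lemma 2.** Unbiasedness follows from the bandedness of $R$. The quantity $a'\hat Lb$ is a U-statistic with kernel
$$Q(x,y)=\sum_{|j-l|\le C}a_jb_l\,x_jx_ly_jy_l .$$
By (A1),
$$\operatorname{var}\{\mathrm E(Q\mid y)\}\le K^2\sum_{j,l} a_j^2L_{jl}b_l^2,\qquad \mathrm E\operatorname{var}(Q\mid y)\le c\sum_{|j-l|\le C}a_j^2b_l^2 .$$
Hoeffding's variance formula now gives
$$\operatorname{var}(a'\hat Lb)\le c\sum_{j,l}a_j^2\Big(\frac{L_{jl}}s+\frac{1\{|j-l|\le C\}}{s^2}\Big)b_l^2 .$$
The matrix in parentheses has column sums at most $c\delta^2$, which proves the first inequality. Summing the last display over the coordinate vectors $a$ proves the second. ∎

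**Proof of Theorem 1.** Let $\Delta_i=\hat L_i-L$, which is centered and independent of $e_{i-1}$. Since $e_i=Te_{i-1}-\eta\Delta_ie_{i-1}$, Lemma 2 gives
$$\mathrm E|e_i|^2\le cp\,(\|T\|^2+c\delta^2)^i. \tag{S.2}$$
Summing the recursion gives
$$L\hat w=\hat d-e_k-\eta\sum_{i=1}^k\Delta_ie_{i-1}. \tag{S.3}$$
Substituting $e_k=T^k\hat d-\eta\sum_iT^{k-i}\Delta_ie_{i-1}$, we get
$$\theta'L\hat w-h^2=-d'T^k\theta+\theta'(I-T^k)(\hat d-d)-\eta\sum_{i=1}^k\theta'(I-T^{k-i})\Delta_ie_{i-1}. \tag{S.4}$$

Consider the first term. For any vector $a$, the matrix $R^{1/2}\operatorname{diag}(a)R^{1/2}$ has trace $d'a$ and squared Frobenius norm $a'La$. Hence $(d'a)^2\le p\,a'La$, and
$$(d'T^k\theta)^2\le p|\theta|^2K^2\max_{0\le y\le1}y(1-y)^{2k}\le K^4/(2k).$$
Under (A3), $\|T\|\le1-K^{-3}$, so that $|d'T^k\theta|\le K^2e^{-k/K^3}$.

The second term of (S.4) has variance at most $K^2|\theta|^2/s\le c/p$. The third is a sum of martingale differences, and $|(I-T^{k-i})\theta|_\infty\le2^kK/p$. By Lemma 2 and (S.2), its second moment is at most $\{c(1+\delta^2)\}^k/p$.

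Finally, $\hat w$ is independent of $z$ and $\tilde d$. Lemma 1 and (A1) give
$$\mathrm E|\hat h_k^2-\theta'L\hat w|\le c\,(\sqrt p\,n^{-3/2}+n^{-1})\,\mathrm E|\hat w|\le\{c(1+\delta^2)\}^{k/2}p\,n^{-3/2}.$$
Now (2.2) follows from $1+\delta^2\le ck^2(1+C/N^2)$ and $p^{-1/2}\le cp\,n^{-3/2}$. ∎

**Proof of Theorem 2.** Here $\delta\to0$. For large $p$, (S.2) gives $\mathrm E|e_i|^2\le cp(1-K^{-3})^i$. Thus $\sum_i\mathrm E|e_i|^2\le cp$ and $\mathrm E|e_k|^2\le c/p$. Subtract $Lw=d$ from (S.3), and use Lemma 2 and (A3). This gives
$$\mathrm E|\hat w-w|^2\le cp\delta^2+c/p=o(p),\qquad \mathrm E\{\theta'L(\hat w-w)\}^2\le c\delta^2/p+c/p^2=o(1/p).$$
We have
$$\hat h_k^2-\tilde h^2=\frac1n\sum_j(\hat w_j-w_j)(z_j^2-d_j)-\frac1n\hat w'(\tilde d-d).$$
The first term is $o(n^{-1/2})$ in $L^1$, by Lemma 1 applied conditionally to $\hat w-w$. The second is at most $c\sqrt p/(n\sqrt s)=o(n^{-1/2})$ in $L^1$. Lemma 1 applied to $w$ gives $\mathrm E|\tilde h^2-h^2|=O(n^{-1/2})$. ∎

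### S2. Proof of Lemma 3

In this section, constants depend only on $k$, the path, and the orders of the moments and derivatives involved. They never depend on $M$ or $q$. Put $\kappa=M/\sqrt q$. We may assume that $\kappa$ is small, since the claim is otherwise trivial. In Steps 1–5, $u\in[1/8,1/2]$ is a scalar and $r=q/(1+u)$.

**Step 1: a mixture representation.** Let $\mathbb S$ be the Euclidean space of symmetric $M\times M$ matrices. It has dimension $m\le M^2$. Let $\nu_u$ be the probability density on $\{Y\in\mathbb S:-I\prec Y\prec uI\}$ proportional to $e^{V_u}$, where
$$V_u(Y)=\frac{r-M-1}2\log\det(I+Y)+\frac{ur-M-1}2\log\det(I-Y/u).$$
This definition does not require $r$ to be an integer.

When $r$ is an integer, the data of one group form the $M\times q$ matrix $W=\sqrt{1+u}\,ZP$. Here $Z$ is standard Gaussian and $P$ is a uniform projection of rank $r$. We claim that
$$W\overset{\rm d}=(I+Y)^{1/2}Z,\qquad Y\sim\nu_u\text{ independent of }Z. \tag{S.5}$$
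Both laws are invariant under left and right orthogonal multiplication, so it is enough to compare singular values. We have $ZPZ'=S^{1/2}US^{1/2}$, where $S=ZZ'$ is independent of $U$, and $U$ has the matrix beta density proportional to
$$\det(U)^{(r-M-1)/2}\det(I-U)^{(q-r-M-1)/2}$$
(Muirhead (1982), Section 3.3). Then $Y=(1+u)U-I$ has density $\nu_u$. The matrix $WW'=S^{1/2}(I+Y)S^{1/2}$ has the same eigenvalues as $(I+Y)^{1/2}S(I+Y)^{1/2}$, which proves (S.5). Thus, given $Y$, the $q$ columns of a group are independent $N(0,I+Y)$ vectors in $\mathbb R^M$.

**Step 2: properties of $\nu_u$.** Put $q_*=q/2-M-1$. Direct differentiation gives
$$(I+Y)(uI-Y)\nabla V_u(Y)=-q_*Y+\tfrac12(M+1)(1-u)I. \tag{S.6}$$
So the mode $Y_*$ satisfies $|Y_*|\le cM^{3/2}/q\le c\kappa$. The Hessian of $-V_u$ is at least $cq$ times the identity. For even $j\ge0$, integration by parts with the vector field $|Y-Y_*|^j(Y-Y_*)$ therefore gives
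$$cq\,\mathrm E|Y-Y_*|^{j+2}\le(m+j)\,\mathrm E|Y-Y_*|^j .$$
Hence
$$\mathrm E|Y|^j\le c\kappa^j\quad\text{for each fixed }j. \tag{S.7}$$

Let $\mathbb B=\{Y:|Y|\le1/16\}$. Fix a smooth function $\chi$ of $|Y|$, with values in $[0,1]$, that equals one for $|Y|\le1/32$ and vanishes outside $\mathbb B$. Let $\tilde\nu_u$ be the probability density proportional to $\chi\nu_u$. By (S.7), $\mathrm{TV}(\nu_u,\tilde\nu_u)\le c\kappa^k$, and (S.7) also holds under $\tilde\nu_u$.

On $\mathbb B$, we have $V_u(Y)=\sum_{l\ge1}a_l(u)\operatorname{tr}(Y^l)/l$, where
$$a_l(u)=-\frac q2\,\frac{(-1)^l+u^{1-l}}{1+u}+\frac{M+1}2\{(-1)^l+u^{-l}\}.$$
The pole at $u=-1$ cancels, because
$$\frac{(-1)^l+u^{1-l}}{1+u}=\sum_{j=1}^{l-1}(-1)^{l-1-j}u^{-j}.$$
Thus $a_l$ is a polynomial in $1/u$ of degree at most $l$. Define
$$A_u(Y)=\sum_{l=1}^k\partial_ua_l(u)\operatorname{tr}(Y^l)/l .$$
This involves only the powers $u^{-2},\dots,u^{-k-1}$. Since $|\operatorname{tr}Y^l|\le|Y|^l$ for $l\ge2$, and $|Y|/u\le1/2$ on $\mathbb B$,
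$$|\partial_uV_u(Y)-A_u(Y)|\le cq|Y|^{k+1}\quad\text{on }\mathbb B. \tag{S.8}$$

**Step 3: smoothing by independent SNPs.** A configuration is a finite multiset of points in $\mathbb R^M$. Finite signed measures on configurations form a commutative algebra, in which the product of two measures is the image of their product measure under union. For probability measures, this is the law of the superposition of independent configurations. The unit $1$ is the point mass at the empty configuration. The total variation norm $\|\cdot\|_1$ is submultiplicative.

Let $\mu=N(0,I_M)$, and let $\delta_y$ be the point mass at the configuration $\{y\}$. For $A\in L^2(\mu^{\otimes j})$, define
$$[A]=\int A(y_1,\dots,y_j)\prod_{i=1}^j(\delta_{y_i}-1)\,\mu^{\otimes j}(dy).$$
Let $\mathcal H$ be the algebra of finite sums $A=\sum_{j\ge0}A_j$, with $A_j\in L^2(\mu^{\otimes j})$, under the tensor product. Give it the norm
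$$|A|_{\mathcal H}^2=\sum_jq^{-j}\|A_j\|_{L^2}^2 .$$
The linear extension of $A\mapsto[A]$ is multiplicative. Every element used below has degree at most $k^2+k$. For such elements, $|A\tilde A|_{\mathcal H}\le c|A|_{\mathcal H}|\tilde A|_{\mathcal H}$.

Let $\Pi$ be the law of the Poisson process with intensity $q\mu$. Then
$$\|\Pi[A]\|_1\le c|A|_{\mathcal H}. \tag{S.9}$$
This follows from the Fock space isometry of the Poisson process (Last and Penrose (2017)); we recall the argument. For $g\in L^2(\mu)$, the measure $\Pi\exp([g])$ has density $e^{-\int g\,d\mu}\prod_y\{1+g(y)/q\}$ with respect to $\Pi$, the product being over the points of the configuration. Two such densities have inner product $\exp(\langle g,\tilde g\rangle/q)$ in $L^2(\Pi)$. Comparing homogeneous terms, the densities of $\Pi[g]^j$ and $\Pi[\tilde g]^j$ have inner product $j!\,q^{-j}\langle g,\tilde g\rangle^j$. Now $[A_j]$ depends only on the symmetrization of $A_j$, and the tensors $g^{\otimes j}$ span a dense subspace of the symmetric functions. So the density of $\Pi[A_j]$ has squared $L^2(\Pi)$ norm at most $j!\,q^{-j}\|A_j\|_{L^2}^2$, which gives (S.9).

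Let $g_Y$ be the density of $N(0,I+Y)$ with respect to $\mu$, viewed as an element of $\mathcal H$ of degree one. Then $\Psi(Y)=(1+[g_Y])^q$ is the law of $q$ independent $N(0,I+Y)$ points. Put
$$G_u=\int\Psi(Y)\tilde\nu_u(Y)\,dY .$$

For a smooth map $A$ from $\mathbb B$ to $\mathcal H$ of bounded degree, let $\|A\|_{(j)}$ be the supremum over $\mathbb B$ of the $\mathcal H$-norms of all derivatives of order at most $j$ in unit directions of $\mathbb S$. We have
$$\langle g_Y,g_{\tilde Y}\rangle_{L^2(\mu)}=\det(I-Y\tilde Y)^{-1/2}.$$
The right side is holomorphic and bounded by $2$ for complex $Y,\tilde Y$ of Frobenius norm below $1/4$. Cauchy's inequalities therefore give the dimension-free bound
$$\|g\|_{(j)}\le cq^{-1/2}. \tag{S.10}$$

**Step 4: integration by parts.** We derive a measure-valued form of the Dyson–Schwinger equation (see Guionnet (2019)) for $\nu_u$. For a smooth map $A$ as above, put
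$$\mathcal E_u(A)=\Pi\int[A(Y)]\,\Psi(Y)\,\tilde\nu_u(Y)\,dY .$$
Since $\Psi(Y)$ is a probability measure, (S.9) gives $\|\mathcal E_u(A)\|_1\le c\|A\|_{(0)}$.

For $E\in\mathbb S$, let $H_E(Y)=\int_0^1(\partial_EA)(tY)\,dt$. This is linear in $E$, and $H_Y(Y)=A(Y)-A(0)$. Let $E_1,\dots,E_m$ be an orthonormal basis of $\mathbb S$, and write $\partial_i=\partial_{E_i}$. With $J=(I+Y)(uI-Y)$, define
$$F_i(Y)=H_{(JE_i+E_iJ)/2}(Y),\qquad \Xi(Y)=\sum_{l=0}^{k-1}(-g_Y)^l,$$
$$\mathcal T_uA=\frac1{q_*}\Big\{\sum_{i=1}^m\partial_iF_i+\frac{(M+1)(1-u)}2H_I+q\,\Xi\sum_{i=1}^m(\partial_ig_Y)F_i\Big\}.$$
The linear operator $\mathcal T_u$ is affine in $u$. We claim that
$$\|\mathcal T_uA\|_{(j)}\le c\kappa\|A\|_{(j+2)}, \tag{S.11}$$
$$\big\|\mathcal E_u(A)-\Pi[A(0)]G_u-\mathcal E_u(\mathcal T_uA)\big\|_1\le c\kappa^k\|A\|_{(1)}. \tag{S.12}$$

*Proof of (S.11).* The product rule gives $\|F_i\|_{(j)}\le c\|A\|_{(j+1)}$. Also, $\|H_I\|_{(j)}\le\sqrt M\|A\|_{(j+1)}$. The first two terms of $\mathcal T_uA$ thus contribute at most $c(M^2/q)\|A\|_{(j+2)}$.

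For the third term, $\|\Xi\|_{(j)}\le c$ by (S.10). A derivative of $\sum_i(\partial_ig_Y)F_i$ of order at most $j$ is a sum of a bounded number of expressions $\sum_i\psi_i\tilde F_i$. Here $\psi_i$ is $\partial_i$ applied to a fixed derivative of $g_Y$, and $\tilde F_i$ is a fixed derivative of $F_i$. For a unit vector $(t_i)$, the element $\sum_it_i\psi_i$ is again a derivative of $g_Y$ in unit directions. So, by (S.10), the Gram matrix of the $\psi_i$ in $\mathcal H$ has spectral norm at most $c/q$. Consequently,
$$\Big|\sum_i\psi_i\tilde F_i\Big|_{\mathcal H}^2=\sum_{i,l}\langle\psi_i,\psi_l\rangle_{\mathcal H}\langle\tilde F_i,\tilde F_l\rangle_{\mathcal H}\le\frac cq\sum_i|\tilde F_i|_{\mathcal H}^2\le c\kappa^2\|A\|_{(j+1)}^2. \tag{S.13}$$
This proves (S.11).

*Proof of (S.12).* By (S.6) and the linearity of $H_E$ in $E$,
$$\sum_iF_i\,\partial_iV_u=-q_*\{A(Y)-A(0)\}+\tfrac12(M+1)(1-u)H_I .$$
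By the finite geometric series,
$$\partial_i\Psi=q[\partial_ig_Y](1+[g_Y])^{q-1}=q[\partial_ig_Y]\big\{[\Xi]\Psi+(-[g_Y])^k(1+[g_Y])^{q-1}\big\}.$$
Insert both identities into
$$\int\sum_i\partial_i\{[F_i]\,\Psi\,\chi\,\nu_u\}\,dY=0 .$$
Then multiply by $\Pi$ and divide by $q_*\int\chi\nu_u$. We obtain the three terms of (S.12) and two remainders.

The first remainder contains $\partial_i\chi$. By (S.7) and (S.9), its norm is at most $c(M^2/q)\kappa^k\|A\|_{(1)}$. The second contains $(-[g_Y])^k$. Since $(1+[g_Y])^{q-1}$ is a probability measure, (S.9), (S.10) and (S.13) bound its norm by $cq^{-k/2}\kappa\|A\|_{(1)}$. This proves (S.12).

**Step 5: the derivative in $u$.** Let $\bar V_u=\int(\partial_uV_u)\tilde\nu_u$, which is a scalar. Then
$$\partial_uG_u=\int(\partial_uV_u-\bar V_u)\,\Psi\,\tilde\nu_u\,dY .$$
By (S.7) and (S.8), replacing $\partial_uV_u$ by $A_u$ costs at most $cq\kappa^k$. We have $\|A_u\|_{(j)}\le cq$; for the term $l=1$, this uses $M^{3/2}\le q$.

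Apply (S.12) to $A_u,\mathcal T_uA_u,\dots,\mathcal T_u^{k-1}A_u$ and add the results. By (S.11), $\|\mathcal E_u(\mathcal T_u^kA_u)\|_1\le cq\kappa^k$. Therefore
$$\big\|\Pi\,\partial_uG_u-([\Gamma_u]-\bar V_u)\,\Pi G_u\big\|_1\le cq\kappa^k,\qquad \Gamma_u=\sum_{i=0}^{k-1}(\mathcal T_u^iA_u)(0). \tag{S.14}$$
Recall that $\mathcal T_u$ is affine in $u$, and that $A_u$ involves only $u^{-2},\dots,u^{-k-1}$. Hence
$$\Gamma_u=\sum_{|j|\le k}u^{j-1}\Gamma^{(j)},$$
with elements $\Gamma^{(j)}\in\mathcal H$ that do not depend on $u$.

**Step 6: conclusion.** Define the probability measure $\mathsf Q_t=\Pi\prod_bG_{u_b(t)}$. The path is $k$-balanced, so $\sum_b\dot u_bu_b^{j-1}=0$ for $|j|\le k$; the case $j=0$ comes from the logarithm. Thus $\sum_b\dot u_b\Gamma_{u_b}=0$. The product rule and (S.14) give
$$\Big\|\dot{\mathsf Q}_t+\Big(\sum_b\dot u_b\bar V_{u_b}\Big)\mathsf Q_t\Big\|_1\le cq\kappa^k .$$
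The measure $\dot{\mathsf Q}_t$ has total mass zero, and $\mathsf Q_t$ has total mass one. So the scalar in parentheses is at most $cq\kappa^k$ in absolute value. Integrating over $t$ gives $\|\mathsf Q_1-\mathsf Q_0\|_1\le cq\kappa^k$.

Given a configuration with at most $(B+2)q$ points, add independent points with law $\mu$ until there are exactly $(B+2)q$. List the points in random order as the columns of a matrix. For larger configurations, return the zero matrix. This operation does not depend on $t$. By Steps 1 and 2, for $t=0,1$ it maps $\mathsf Q_t$ to a law within
$$c\kappa^k+\mathrm P\{\text{Poisson}(q)>2q\}\le c\kappa^k+e^{-q/3}$$
of $\mathsf P_{u(t)}$. Since $\kappa\ge q^{-1/2}$, Lemma 3 follows. ∎

### S3. Proof of Lemma 4

Let $y_i=\{1+i/(2k+1)\}/4$ for $0\le i\le2k+1$. Define a signed measure on $[1/8,1/2]$ by
$$\lambda=\sum_i\frac{y_i^k}{\prod_{l\ne i}(y_i-y_l)}\big(\delta_{y_i}+\delta_{1/(16y_i)}\big).$$
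Then $\int f\,d\lambda$ is the divided difference of $y^k\{f(y)+f(1/(16y))\}$ at these $2k+2$ nodes. For $f\in\mathcal F_k$, this function is a polynomial of degree at most $2k$, so $\int f\,d\lambda=0$.

The divided difference of $y^k/(y+a)$ is $-(-a)^k/\prod_i(y_i+a)$. It follows that
$$\Big|\int\frac{d\lambda(u)}{1+u}\Big|=\frac1{\prod_i(y_i+1)}-\frac1{\prod_i(4y_i+1/4)}\ge\frac13\Big(\frac23\Big)^{2k+2}.$$
Here we used $4y_i+1/4\ge y_i+1$, with ratio $3/2$ at the last node. The total variation of $\lambda$ is at most
$$2\,\frac{\{8(2k+1)\}^{2k+1}}{(2k+1)!}\le2(8e)^{2k+1}.$$

The positive and negative parts of $\lambda$ have equal mass, and their atoms and weights are rational. Clearing denominators, we obtain two rational lists $a$ and $\tilde a$ of a common length, which we may take to be at least $2k+1$. They have equal $f$-sums for every $f\in\mathcal F_k$. Their averages of $1/(1+u)$ differ by at least $e^{-ck}$, with $c$ absolute.

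It remains to connect the lists. Fix a list $b$ of $2k+1$ distinct rationals in $(1/4,1/2)$. Consider the map from such lists to their $f$-sums, for the $2k+1$ nonconstant $f\in\mathcal F_k$. Its Jacobian at $b$ is a rescaled Vandermonde matrix, so it is a local diffeomorphism.

Start from $n_0$ copies of $a$ and $n_0$ copies of $b$. Move one copy of $a$ linearly to $\tilde a$. The resulting change in the $f$-sums is bounded independently of $n_0$. If $n_0$ is large, it can be cancelled by moving all copies of $b$ together within a small neighborhood. At the end of the move, these copies are back at $b$. Repeat this for each copy of $a$. The copies of $a$ make up at least half of the coordinates, so at least half of the gap is retained. ∎

### S4. Proof of Theorem 3(i)

**The priors.** Let $k=\lfloor2/\alpha\rfloor+1$, and take the path of Lemma 4. Let $q$ be the largest integer that is admissible for both endpoints and satisfies $(B+2)q\le C$. Then $q\asymp C$, with constants depending on $\alpha$.

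Divide the SNPs into $J=\lfloor p/\{(B+2)q\}\rfloor$ consecutive windows of length $(B+2)q$, and a remainder. Under prior $t\in\{0,1\}$, the matrix $R$ is block diagonal. It has independent copies of $R(u(t))$ on the windows, and the identity on the remainder. Genotypes, effects and errors are Gaussian. Put $v=1/(100p)$. Set $\theta_j=v/(1+u_b)$ for the SNPs in a group with index $b$, and $\theta_j=v$ for all other SNPs. Then
$$R\operatorname{diag}(\theta)R=vR,\qquad h^2=v\operatorname{rank}(R). \tag{S.15}$$
So $h^2$ is nonrandom under each prior. Since $JBq\ge p/4$, its two values differ by at least $e^{-c_1k}/400$.

Conditions (A1) and (A2) hold, because $\|R\|\le3/2$ and $K\ge3$. Within a group, $r_{jj}$ is a scaled beta variable with mean one, and $\mathrm P(|r_{jj}-1|>y)\le2e^{-cqy^2}$. Since $q$ grows at least as a power of $p$, the event $\max_j|r_{jj}-1|\le q^{-1/3}$ has probability tending to one. The $j$th row sum of $L$ is $(R^2)_{jj}\le3r_{jj}/2$. On the event just defined, Gershgorin's theorem bounds the smallest eigenvalue of $L$ below by
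$$\min_j(2r_{jj}^2-3r_{jj}/2)=1/2-o(1),$$
so (A3) holds. Conditioning the priors on this event changes the laws of the data by $o(1)$ in total variation.

**The GWAS acts as one more panel member.** Fix $R$. Write $R=VV'$, where $V$ has full column rank, and write $x_i=V\xi_i$ with standard Gaussian $\xi_i$. By (S.15), $\tilde\beta=V'\beta\sim N(0,vI)$. We have $z=V\zeta$, where $\zeta=n^{-1/2}\sum_i\phi_i\xi_i$. With $\sigma^2=1-h^2+|\tilde\beta|^2$ and $a=|\phi|^2/n$,
$$\phi\mid\tilde\beta\sim N(0,\sigma^2I_n),\qquad \zeta\mid\tilde\beta,\phi\sim N\big(\sqrt n\,a\tilde\beta/\sigma^2,\ a(I-\tilde\beta\tilde\beta'/\sigma^2)\big).$$
Compare this with an idealized law, in which $\tilde\beta$ is unchanged and
$$\phi\mid\tilde\beta\sim N(0,I_n),\qquad \zeta\mid\tilde\beta,\phi\sim N(\sqrt n\,a\tilde\beta,\ aI).$$
The Kullback–Leibler divergence of the true law from the idealized law is at most
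$$\frac12\,\mathrm E\Big\{n(\sigma^2-1-\log\sigma^2)+\log\frac{\sigma^2}{1-h^2}+n\frac{|\tilde\beta|^2}{\sigma^2}(\sigma^2-1)^2\Big\}\le n\,\mathrm E(\sigma^2-1)^2+\frac{h^2}{2(1-h^2)} .$$
We have $\mathrm E(\sigma^2-1)^2\le2v^2p$, $n\le2p$ and $h^2\le1/100$. The divergence is therefore at most $1/100$. By Pinsker's inequality, the two laws are within $1/10$ in total variation.

Under the idealized law, $z=(a+nva^2)^{1/2}x_0$, where $na\sim\chi_n^2$ and $x_0\sim N(0,R)$ are independent of each other and of the panel. The idealized data are thus generated from $M=N+1$ independent $N(0,R)$ vectors by a mechanism that is the same under both priors.

**Conclusion.** By Lemma 3 and the independence of the windows, the two idealized mixtures are within
$$cJq(M/\sqrt q)^k\le cp^{1-k\alpha/2}\to0$$
in total variation, where $c$ depends on $\alpha$. The true mixtures are therefore within $1/5+o(1)$. By Le Cam's two-point argument, the maximal risk of any estimator is at least $(e^{-c_1k}/800)\{4/5-o(1)\}$. Since $k\le3/\alpha$, the result follows. ∎

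### S5. Proof of Theorem 3(ii)

The hypothesis implies $C\ge p^\alpha N^2$, so we may use the construction of Section S4. Let $D=\operatorname{diag}(r_{jj})$. Replace $x$ by $D^{-1/2}x$ and $\beta$ by $D^{1/2}\beta$. The genotypes are now exactly standardized, while $\phi$ and $h^2$ are unchanged. Conditions (A1)–(A3) still hold on the event $\max_j|r_{jj}-1|\le q^{-1/3}$. The idealized data are generated as before, from the $M$ rescaled vectors.

We show that rescaling changes the law of these vectors by $o(1)$ under each prior. From now on, $W$ and $D$ refer to a single group. Put $\kappa=M/\sqrt q$ and $\omega=\log^2q$. It suffices to prove the following bound on the squared Hellinger distance:
$$\mathrm H^2(W,WD^{-1/2})\le c\,\omega^4\kappa^2. \tag{S.16}$$
Indeed, there are at most $p/q$ independent groups, and $(p/q)\omega^4\kappa^2=O(\omega^4pN^2/C^2)\to0$. Call an event *negligible* if its probability is smaller than every power of $1/q$. Such events do not affect (S.16), because $\kappa^2\ge1/q$.

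By invariance, given $W$, the range of $P$ is uniform among the $r$-dimensional subspaces that contain the rows of $W$. By (S.5), we may therefore take
$$W=(I+Y)^{1/2}Z,\qquad P=I-Q+QZ'(ZQZ')^{-1}ZQ .$$
Here $Y$, $Z$ and $Q$ are independent, and $Q$ is a uniform projection of rank $q-r+M$. Since $D$ does not involve $Y$, it is enough to compare $Z$ with $ZD^{-1/2}$.

We have $r_{jj}=(1+u)(1-Q_{jj}+\pi_j)$, where $\pi_j$ is the $j$th diagonal entry of the projection onto the row space of $ZQ$. Given $Q$, the variable $\pi_j$ is $Q_{jj}$ times a $\text{Beta}(M/2,(q-r)/2)$ variable. Let $\lambda_j=\mathrm E(r_{jj}\mid Q)$. This is an affine function of $Q_{jj}$ with bounded slope, and its mean is one. Put $D_0=\operatorname{diag}(\lambda_j)$.

**From $Z$ to $ZD_0^{-1/2}$.** Let $a_j$ be $1/\lambda_j-1$ truncated at $\pm\omega/\sqrt q$. The truncation acts only on a negligible event, $a_j$ is a Lipschitz function of $Q_{jj}$, and $|\mathrm Ea_j|\le c\omega^2/q$. Let $\tilde a$ be an independent copy of $a$. The $\chi^2$-divergence of the truncated mixture from the law of $Z$ satisfies
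$$1+\chi^2=\mathrm E\prod_j(1-a_j\tilde a_j)^{-M/2}\le e^{cM\omega^4/q}\,\mathrm E\exp(Ma'\tilde a/2).$$
A function $F$ of two independent uniform projections of $\mathbb R^q$ that is $1$-Lipschitz in Frobenius norm satisfies $\mathrm Ee^{t(F-\mathrm EF)}\le e^{ct^2/q}$ for all real $t$ (Meckes (2019), Chapter 5). The function $a'\tilde a$ is $c\omega$-Lipschitz, and its mean is at most $c\omega^4/q$. Hence $\chi^2\le c\omega^4\kappa^2$.

**From $ZD_0^{-1/2}$ to $ZD^{-1/2}$.** Fix $Q$ with $\max_j|\lambda_j-1|\le1/4$; the complementary event is negligible. Write $ZD^{-1/2}=\{Z+U(Z)\}D_0^{-1/2}$, where $U$ has columns
$$U_j=\{(\lambda_j/r_{jj})^{1/2}-1\}Z_j .$$
Let $\Omega$ be the set of $Z$ such that, for all $j$,
$$|Z_j|\le\omega\sqrt M,\qquad |r_{jj}-\lambda_j|\le\omega\sqrt M/q,\qquad \sigma_{\min}(ZQ)\ge\sqrt q/4 .$$
Its complement is negligible, by the tail bounds for chi-square variables and for the smallest singular value of a Gaussian matrix. Note that $q-r\ge q/9$.

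Differentiating the projection gives $|\nabla\pi_j|\le2\sqrt{\pi_j}/\sigma_{\min}(ZQ)$. On $\Omega$, we have $\pi_j\le c\omega M/q$. Within distance one of $\Omega$, the gradient of $\sqrt{\pi_j}$ is at most $c/\sqrt q$. So, in that neighborhood, $\pi_j\le c\omega M/q$ and $|\nabla\pi_j|\le c\sqrt{\omega M}/q$. The three bounds defining $\Omega$ then hold there up to constant factors, and
$$|U|^2+|\nabla U|^2\le c\,\omega^4M^2/q .$$

Let $\tilde U=\{1-\operatorname{dist}(Z,\Omega)\}_+U$. This map agrees with $U$ on $\Omega$, and $|\tilde U|+|\nabla\tilde U|\le c\omega^2\kappa\le1/2$ almost everywhere for large $p$. Thus $Z\mapsto Z+\tilde U$ is a bi-Lipschitz bijection. By a change of variables and Gaussian integration by parts, the Kullback–Leibler divergence of the law of $Z+\tilde U$ from that of $Z$ is
$$\mathrm E\big\{|\tilde U|^2/2+\operatorname{tr}\nabla\tilde U-\log\det(I+\nabla\tilde U)\big\}\le c\,\omega^4\kappa^2 .$$
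Averaging over $Q$ and using the triangle inequality for the Hellinger distance gives (S.16). ∎

### S6. Proofs of Corollary 1 and Theorem 4

**Proof of Corollary 1.** For fixed $k$, the second term of (2.2) is $O(p^{(k\alpha_p-1)/2})$. If $\alpha_p\to0$, then $\limsup\mathcal R\le ck^{-1/2}$ for every $k$, so $\mathcal R^\circ\le\mathcal R\to0$. Otherwise, $C\ge p^\alpha N^2$ along a subsequence for some $\alpha>0$, and Theorem 3(i) shows that $\mathcal R^\circ\not\to0$. This proves (i).

For the lower bound in (ii), apply Theorem 3(i) with $\alpha/2$. For the upper bound, take $k=\lceil1/\alpha\rceil-1$ in Theorem 1, so that $k\alpha<1$. If this $k$ is zero, use $\mathcal R^\circ\le1$. Part (iii) follows in the same way from Theorem 3(ii). ∎

**Proof of Theorem 4.** The proofs of Theorems 1 and 2 use the trait only through Lemma 1 and the bound $|\theta|_\infty\le K/p$. With (S.1) in place of Lemma 1, and $|\iota|\le1$, they apply without change.

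For the lower bound, let $\gamma=\beta$ in Section S4, so that $\rho_{\rm g}=h^2$. Given $\tilde\beta$, the two studies are independent. The divergence from the idealized law is thus at most $1/50$, and the total variation distance is still at most $1/10$. Under the idealized law, $z_1$ and $z_2$ are linear combinations of three independent $N(0,R)$ vectors, one of which is $V\tilde\beta/\sqrt v$. The coefficients are independent of these vectors and of $R$, and have the same law under both priors. The rest of Sections S4 and S5 applies with $M=N+3$. ∎
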